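\documentclass[11pt]{llncs}
\usepackage{microtype}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\etal}{{\it et al.}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ham}{\mathcal{H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sk}{\mathrm{sk}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Streaming $\ell_0$-Low Rank Approximation over $\F$ with Write-Once Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
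\institute{}
\maketitle

\begin{abstract}
We study streaming algorithms that read an $n\times d$ binary matrix row by row and write each bit of their solution at most once, to a write-only output that does not count as space.
For $\ell_0$-rank-$r$ approximation over $\F$ with $r$ fixed, we find a sharp threshold at the ratio $\rho_r=1+\frac{r2^{r-1}}{2^r-1}$.
Ratio $\rho_r+\veps$ is achievable with 2 passes and $\poly(\log(nd)/\veps)$ bits.
For small $\veps$, $p\geq3$ passes and $n,d\geq\poly(1/\veps)$, ratio $\rho_r-\veps$ takes $\Theta(\veps^3d/p)$ bits, up to an additive $\poly(\log(nd)/\veps)$.
For binary $k$-means the analogous threshold is $2$, and the leading term is $\Theta(\veps^3kd/p)$.
In particular, the factor $d$ in the space of the known streaming approximation schemes cannot be removed in this model with any constant number of passes.
\end{abstract}

\pagestyle{plain}

\section{Introduction}
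Binary data is often summarised by a few binary vectors whose combinations come close to all the data points. One way to formalise this is the following.

\begin{quote}
\underline{\it Binary $\ell_0$-rank-$r$ approximation}: The input is $\A\in\{0,1\}^{n\times d}$. A solution is a pair $\U\in\{0,1\}^{n\times r}$, $\V\in\{0,1\}^{r\times d}$. Its cost is $\norm{\A-\U\V}_0$, the number of entries in which $\A$ and $\U\V$ differ.
\end{quote}
The product is over $\F$ unless we say that it is over the Boolean semiring. In both cases the rows of $\A$ are being clustered around at most $2^r$ centers, so the problem is usually studied together with a clustering problem. We write $\ham$ for the Hamming distance and $|y|$ for the Hamming weight of $y$.

\begin{quote}
\underline{\it Binary $k$-means}: The input is a list $X$ of $n$ points of $\{0,1\}^d$. A solution is a tuple $C=(c_1,\dots,c_k)$ of points of $\{0,1\}^d$, and its cost is $\Phi(C,X)\equiv\sum_{x\in X}\min_{\ell}\ham(x,c_\ell)$. In the {\it constrained} version there are also relations $R_1,\dots,R_d\subseteq\{0,1\}^k$, and $(c_1[j],\dots,c_k[j])$ must lie in $R_j$ for every $j$.
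\end{quote}

Ban \etal~\cite{ban} and Fomin \etal~\cite{fomin} found approximation schemes for these problems when $r$ and $k$ are fixed. Bhattacharya, Goyal, Jaiswal and Kumar~\cite{bgjk} gave streaming versions. They use 3 passes and space $d\cdot(\log n)^k\cdot2^{\tilde O(k^2/\veps^2)}$ for constrained binary $k$-means, and 4 passes and the same space with $k=2^r$ for rank $r$. They ask whether there is a single-pass, logspace PTAS. Later algorithms based on coresets~\cite{vvwz,eehs} need less space, but they too store whole rows.

The factor $d$ is of course necessary if the centers have to be kept in memory. However, the algorithm of~\cite{bgjk} already does not keep its solution in memory: the solution has $n$ rows, and these are written out during the last pass. One could hope to treat $\V$ in the same way. Moreover, the optimal {\it cost} of clustering can be $(1+\veps)$-approximated in space polylogarithmic in both $n$ and $d$~\cite{cw22}. This leads to the question that we study.
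\begin{quote}
{\it How good a solution can a streaming algorithm write out if it has too little space to store a single row?}
\end{quote}

\paragraph{The model.}
The algorithm knows $n$ and $d$. It makes $p$ passes over the rows (or points) in a fixed order, reading each row entry by entry, and it has $s$ bits of memory. It produces its solution as a write-only sequence of pairs (position, bit), in any order and at any time. The output is {\it write-once}: whatever the input and the random bits, no position is written twice. Unwritten positions are taken to be $0$. The usual one-way output tape is a special case.

An $\alpha$-approximation algorithm writes, on every input and with probability at least $2/3$, a feasible solution of cost at most $\alpha\cdot OPT$. Running time is not restricted. Our lower bounds hold even if random bits are free and only the memory carried from one row to the next is counted.

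We show that the answer over $\F$ is
\[
\rho_r\equiv1+\frac{r\,2^{r-1}}{2^r-1}\qquad\left(\rho_1=2,\ \rho_2=\tfrac73,\ \rho_3=\tfrac{19}{7},\ \dots\right),
\]
and we determine the space that is needed to go slightly below it.

\paragraph{Where the threshold comes from.}
Dan \etal~\cite{dan} proved that $\rho_r$ is the exact worst-case ratio when the rows of $\V$ must be rows of $\A$. A streaming algorithm has much more freedom. It can assemble $\V$ from pieces of many rows, choose the pieces adaptively, and correct one row using parities of another. The content of our lower bound is that none of this helps until the space is linear in $d$.

The hard input is a random rank-$r$ matrix with $N=\Theta(1/\veps)$ rows, each entry of which is flipped with probability $\delta=\Theta(\veps)$. Give each row to a different player. Because the output is write-once, the transcript determines at most $r$ players who can write a given column of $\V$. We show that such a column is wrong with probability at least $r\delta-O(\delta^2+\iota)$, where $\iota$ is the information revealed about its noise. The dependence on $\iota$ is linear, and this is what makes the final bound tight. Ratio $\rho_r-\veps$ forces $\iota=\Omega(\veps^2)$ on average. The $Np$ memory states must therefore contain $\Omega(\veps^2d)$ bits in total.

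\paragraph{Coresets and sketches without storing rows.}
Our algorithms use two known tools. The first selects a few representative rows.

\begin{theorem}[Follows from \cite{chen,cw09,mmmr}]\label{thm:coreset}
There is a one-pass algorithm using $\poly(k\log(nd)/\eta)$ bits that, with probability at least $0.99$, finds the indices of a set $S$ of rows and weights $w_x>0$ such that
\[
\sum_{x\in S}w_x\min_{c\in C}\ham(x,c)=(1\pm\eta)\,\Phi(C,X)
\]
for every set $C\subseteq\{0,1\}^d$ of at most $k$ centers. The set $S$ is taken from a pool of $\poly(k\log(nd)/\eta)$ rows, which a row can join only when it arrives.
\end{theorem}
To see this, map the rows to $\R^m$, where $m=O(\eta^{-4}\log n)$, by a scaled matrix of $O(\log n)$-wise independent signs. With high probability this map $f$ preserves all Euclidean distances between rows up to a factor $1\pm\eta^2$~\cite{cw09}. Then for every $c\in\R^d$ there is a $c'\in\R^{m+1}$ with $\norm{(f(x),0)-c'}_2=(1\pm O(\eta))\norm{x-c}_2$ for all rows $x$~\cite{mmmr}. Since $\ham(x,c)=\norm{x-c}_2^2$, it suffices to maintain a weighted subset of the images that is a $k$-means coreset in $\R^{m+1}$~\cite{chen}. El Ghazi \etal~\cite{eehs} use this composition and store the selected rows as well.

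\begin{theorem}[Follows from \cite{kor,nisan}]\label{thm:sketch}
There is a random $\F$-linear map $\sk$ on $\F^d$ such that, for each fixed $y$, an estimate $(1\pm\eta)|y|$ can be computed from $\sk(y)$ with probability at least $1-\beta$. Storing the map, updating $\sk(y)$ and computing the estimate take $\poly(\log d,1/\eta,\log(1/\beta))$ bits.
\end{theorem}
Here each bit of the sketch is the parity of a random subset of the coordinates, as in~\cite{kor}, and each subset is produced by an independent copy of the generator of~\cite{nisan}.

\paragraph{Repairing a row.}
These tools suffice to find $r$ nearly best rows and copy them to the output. To do better, we would like to write the majority of three rows $x,y,z$ on an interval $J$ of columns. If the three rows seldom disagree, the following procedure nearly does so while carrying few bits between them.

\begin{framed}
\noindent{\tt Repair}$(x,y,z,J)$\\
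\hspace*{0.3in}{\bf Inputs}: Three rows $x,y,z$ in stream order, and an interval $J$\\
\hspace*{0.3in}{\bf Output}: One bit for each column of $J$\\
\hspace*{0.1in}(1) Split $J$ at random into $q$ buckets.\\
\hspace*{0.1in}(2) On reading $x$, store its parity on each bucket.\\
\hspace*{0.1in}(3) On reading $y$, write its entries in the buckets where it has the same\\
\hspace*{0.35in}parity as $x$. Mark the other buckets.\\
\hspace*{0.1in}(4) On reading $z$, write its entries in the marked buckets.
\end{framed}

We save a factor $\veps$ in space three times. First, only an $O(\veps)$ fraction of the columns has to be repaired. Second, copying a row fails to beat the threshold only when the rows have an $O(\veps)$ fraction of errors, and then one parity serves $\Omega(1/\veps)$ columns. Third, the repairs can be spread over $\Omega(1/\veps)$ consecutive stretches of the stream, which reuse the same memory.

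Our results are as follows. All of them are in the write-once model above.

\begin{theorem}[Main result for $\ell_0$-rank-$r$ approximation over $\F$]\label{thm:rank}
Fix $r\geq1$ and let $0<\veps\leq2^{-r}/400$. All constants below depend only on $r$.
\begin{enumerate}
\item[(a)] There is a 2-pass $(\rho_r+\veps)$-approximation using $\poly(\log(nd)/\veps)$ bits.
\item[(b)] There is a constant $C_r$ such that, if $n\geq C_r/\veps$ and $d\geq C_r/\veps^7$, every $p$-pass $(\rho_r-\veps)$-approximation uses $\Omega(\veps^3d/p)$ bits. This also holds if the algorithm writes only $\V$, or only the product $\U\V$.
\item[(c)] For every $p\geq3$ there is a $p$-pass $(\rho_r-\veps)$-approximation using $O(\veps^3d/p)+\poly(\log(nd)/\veps)$ bits.
\end{enumerate}
\end{theorem}

\begin{theorem}[Main result for binary $k$-means]\label{thm:means}
Let $k\geq1$ and $0<\veps\leq1/400$. All constants below are absolute.
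\begin{enumerate}
\item[(a)] There is a 2-pass $(2+\veps)$-approximation using $\poly(k\log(nd)/\veps)$ bits.
\item[(b)] There is a constant $C_0$ such that, if $d\geq C_0\log(2k)/\veps^7$, every $p$-pass $(2-\veps)$-approximation uses $\Omega(\veps^3kd/p)$ bits on some input with $O(k/\veps)$ points.
\item[(c)] For every $p\geq2$ there is a $p$-pass $(2-\veps)$-approximation using $O(\veps^3kd/p)+\poly(k\log(nd)/\veps)$ bits.
\end{enumerate}
\end{theorem}
Parts (b) and (c) agree up to a constant factor whenever the first term in (c) dominates. Taking $\veps$ constant, a PTAS needs $\Omega(d/p)$ and $\Omega(kd/p)$ bits respectively. So if ``logspace'' in the question of~\cite{bgjk} refers to the size of the input, the answer in this model is negative even with $d^{0.99}$ passes.

The schemes of~\cite{bgjk} also cover arbitrary relations and the Boolean semiring. A short reduction shows that these have no finite threshold.

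\begin{theorem}\label{thm:boolean}
Fix $r\geq2$ and let $d$ be sufficiently large. For every $\alpha\geq1$, a $p$-pass $\alpha$-approximation needs $\Omega(d/p)$ bits, with a constant independent of $\alpha$, to write
\begin{enumerate}
\item[(a)] the centers for constrained binary $2$-means with all $R_j=\{01,10,11\}$, or
\item[(b)] the factor $\V$ for $\ell_0$-rank-$r$ approximation over the Boolean semiring, provided that $n\geq(r-1)(\alpha+1)+2$.
\end{enumerate}
\end{theorem}

\subsection{Related work}
Velingker \etal~\cite{vvwz} gave coreset-based algorithms for binary matrix factorisation that can be run in a stream. El Ghazi \etal~\cite{eehs} gave a one-pass $(1+\veps)$-approximation for Hamming $k$-median, which includes binary $k$-means, in space $\tilde O_\veps(kd+k^2)$. Theorem~\ref{thm:means} shows that their term $kd$ remains necessary with write-once output, any constant number of passes and any constant ratio below $2$.

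Zhu \etal~\cite{zhu} proved lower bounds linear in $kd$ for sketches that report the Euclidean cost of every center set. Such bounds, like the trivial one for storing the centers, do not apply to algorithms that write as they go, as part (a) of our theorems shows. We know of no earlier lower bound for our problems in which the output is not charged. Charikar and Waingarten~\cite{cw22} estimate clustering costs by keeping sketches of the points of a coreset, and we borrow this idea.

Dan \etal~\cite{dan} is the closest work as far as the ratio is concerned, and Lemma~\ref{lem:basis} is their averaging argument with one extra term. The case distinction in Lemma~\ref{lem:patch}, that either an input point beats ratio $2$ or a vote among a few points nearly recovers the center, was used for the Ulam metric by Chakraborty, Das and Krauthgamer~\cite{cdk}.

Protocols in which each output bit is produced by one player were studied, for two players, by Fontes \etal~\cite{flln} as the {\it split model}. We use the conditional information cost of Bar-Yossef \etal~\cite{bjks}. Lemma~\ref{lem:ddpi} is a case of the distributed data processing inequality of Braverman \etal~\cite{bgmnw}, which rests on an inequality of Jayram~\cite{jayram}. We include its proof for completeness.

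\section{Analysis of the lower bounds (Proof of Theorems~\ref{thm:rank}(b) and~\ref{thm:means}(b))}\label{sec:lower}
In this section hidden constants depend only on $r$, and information is measured in nats. Let $M=2^r-1$, let $N$ be a sufficiently large multiple of $M$, and let
\[
\delta\equiv\frac{1}{100\rho_rN}.
\]
Let $u_1,\dots,u_N$ list every nonzero vector of $\F^r$ exactly $N/M$ times, and let $\U_0$ be the matrix with these rows. For every $a\neq0$, exactly $L\equiv2^{r-1}N/M$ indices $i$ satisfy $\langle u_i,a\rangle=1$. Note that $rL=(\rho_r-1)N$.

\paragraph{One column.}
Let $v\in\F^r$ be uniform, and let $z_1,\dots,z_N$ be independent bits of mean $\delta$ that are independent of $v$. Player $i$ holds $x_i=\langle u_i,v\rangle+z_i\in\F$. A {\it column protocol} consists of a transcript $\Pi$ with finitely many values and a guess $\hat v\in\F^r$, subject to two conditions.
\begin{enumerate}
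\item[(P1)] There are functions $h_{i,\pi}\geq0$ with $\pr[\Pi=\pi\mid v,z]=\prod_ih_{i,\pi}(x_i)$.
\item[(P2)] For each $\pi$ there is a set $T(\pi)$ of $r$ players such that the law of $\hat v$ given $\Pi=\pi$, $v$ and $z$ depends only on $\pi$ and $(x_i)_{i\in T(\pi)}$.
\end{enumerate}
Its {\it cost} is the number of $i$ with $x_i\neq\langle u_i,\hat v\rangle$, and its {\it information} is $\iota\equiv I(z;\Pi\mid v)$. By (P1), the bits $z_i$ remain independent given $v$ and $\Pi$. Let $P_a$ be the law of $\Pi$ given $v=a$.

\begin{lemma}[\cite{bgmnw,jayram}]\label{lem:ddpi}
For all $a,b\in\F^r$, $\norm{\sqrt{P_a}-\sqrt{P_b}}_2^2\leq\frac4\delta\,I(z;\Pi\mid v=a)$.
\end{lemma}
\begin{proof}
Let $S^\star=\{i:\langle u_i,a+b\rangle=1\}$. For $S\subseteq S^\star$, let $P^S$ be the law of the transcript when the $x_i$ are independent, distributed as under $v=b$ for $i\in S$ and as under $v=a$ otherwise. Put $D(S)=\norm{\sqrt{P^S}-\sqrt{P^\emptyset}}_2^2$. We have to bound $D(S^\star)$.

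For disjoint $S$ and $S'$, (P1) gives $P^SP^{S'}=P^\emptyset P^{S\cup S'}$ pointwise. Hence $D(S\cup S')=\norm{\sqrt{P^S}-\sqrt{P^{S'}}}_2^2$. Any vectors $y_1,\dots,y_t$ satisfy $\sum_{i<j}\norm{y_i-y_j}_2^2\leq t\sum_i\norm{y_i}_2^2$. So for disjoint $S_1,\dots,S_t$ we get $\sum_{i<j}D(S_i\cup S_j)\leq t\sum_iD(S_i)$.

If $t$ is even, a random perfect matching contains each pair with probability $\frac1{t-1}$. The sets can therefore be merged in pairs so that the sum of their $D$-values grows by a factor of at most $\frac t{t-1}$. Start with the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{\ell\geq1}(1-2^{-\ell})^{-1}<4$, we obtain $D(S^\star)\leq4\sum_{i\in S^\star}D(\{i\})$.

Fix $i\in S^\star$, and let $Q_0,Q_1$ be the laws of $\Pi$ given $v=a$ and $z_i=0,1$. Then $P^\emptyset=(1-\delta)Q_0+\delta Q_1$ and $P^{\{i\}}=\delta Q_0+(1-\delta)Q_1$. By the standard bound $D(\{i\})\leq\KL(P^{\{i\}}\|P^\emptyset)$ and convexity,
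\begin{align*}
D(\{i\})&\leq\delta\,\KL(Q_0\|P^\emptyset)+(1-\delta)\,\KL(Q_1\|P^\emptyset)\\
&\leq\frac1\delta\left((1-\delta)\,\KL(Q_0\|P^\emptyset)+\delta\,\KL(Q_1\|P^\emptyset)\right)=\frac1\delta\,I(z_i;\Pi\mid v=a).
\end{align*}
The $z_i$ are independent, so $\sum_iI(z_i;\Pi\mid v=a)\leq I(z;\Pi\mid v=a)$.\qed
\end{proof}

Reading $v$ off the bits of $r$ suitable players fails with probability about $r\delta$. The next lemma bounds what a transcript can save.

\begin{lemma}\label{lem:error}
Every column protocol has $\pr[\hat v\neq v]\geq r\delta-O(\delta^2+\iota)$.
\end{lemma}
\begin{proof}
Fix a transcript $\pi$ of positive probability. Let $T=T(\pi)$, $P(a)=\pr[v=a\mid\pi]$ and $\kappa=2^{r+2}r\delta$. Let $\Delta(\pi)=\sum_{\{a,b\}}(\sqrt{P(a)}-\sqrt{P(b)})^2$, summed over unordered pairs. We claim that
\begin{equation}\label{eqn:pertranscript}
\pr[\hat v\neq v\mid\pi]\geq r\delta\left(1-(r+1)\kappa-2^{r+2}\Delta(\pi)\right).
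\end{equation}
We may assume that the right side is positive. Some $a$ has $\sqrt{P(a)}\geq2^{-r/2}$, and $\Delta(\pi)<2^{-r-2}$. So every $a$ has $P(a)\geq2^{-r-2}=r\delta/\kappa\geq r\delta$.

By (P2) it suffices to consider $\hat v=g((x_i)_{i\in T})$ for a fixed map $g:\{0,1\}^T\to\F^r$. If $g$ misses a value $a$, the error probability is at least $P(a)\geq r\delta$. So let $g$ be a bijection, and for $i\in T$ put
\[
\kappa_i(a)\equiv\pr[x_i\neq g^{-1}(a)_i\mid v=a,\pi].
\]
If some $\kappa_i(a)$ is at least $\kappa$, the error probability is at least $P(a)\kappa\geq r\delta$. Otherwise we use conditional independence and count only the outcomes in which exactly one bit differs from $g^{-1}(a)$. This gives
\begin{equation}\label{eqn:onebit}
\pr[\hat v\neq v\mid\pi]\geq(1-r\kappa)\sum_{i\in T}\sum_aP(a)\kappa_i(a).
\end{equation}

Fix $i\in T$. Since $g$ is a bijection, $\F^r$ splits into pairs $(a,b)$ with $g^{-1}(a)_i=0$ and $g^{-1}(b)_i=1$. For such a pair $\kappa_i(a),\kappa_i(b)<1$, so both values of $h_{i,\pi}$ are positive. Given only $v$, either value of $x_i$ has odds at least $\delta$. Bayes' rule and (P1) now give
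\[
\frac{\kappa_i(a)}{1-\kappa_i(a)}\geq\delta\,\frac{h_{i,\pi}(1)}{h_{i,\pi}(0)}\qquad\textrm{and}\qquad\frac{\kappa_i(b)}{1-\kappa_i(b)}\geq\delta\,\frac{h_{i,\pi}(0)}{h_{i,\pi}(1)}.
\]
The transcript cancels in the product, leaving $\kappa_i(a)\kappa_i(b)\geq(1-\kappa)^2\delta^2$. By the AM--GM inequality,
\begin{align*}
P(a)\kappa_i(a)+P(b)\kappa_i(b)&\geq(1-\kappa)\delta\cdot2\sqrt{P(a)P(b)}\\
&=(1-\kappa)\delta\left(P(a)+P(b)-\big(\sqrt{P(a)}-\sqrt{P(b)}\big)^2\right).
\end{align*}
The sum over the pairs is at least $(1-\kappa)\delta(1-\Delta(\pi))$. Substituting in (\ref{eqn:onebit}) proves (\ref{eqn:pertranscript}).

Finally, $\E[\Delta(\Pi)]=2^{-r}\sum_{\{a,b\}}\norm{\sqrt{P_a}-\sqrt{P_b}}_2^2=O(\iota/\delta)$ by Lemma~\ref{lem:ddpi}. Averaging (\ref{eqn:pertranscript}) over $\pi$ gives the lemma.\qed
\end{proof}

\begin{lemma}\label{lem:cost}
Every column protocol has expected cost at least $\rho_rN\delta-O(\delta+N\iota)$.
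\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event $\hat v\neq v$. The cost equals $|z|$ outside $\mathcal E$ and is at least $L-|z|$ on $\mathcal E$. So its expectation is at least $N\delta+L\,\pr[\mathcal E]-2\E[|z|1_{\mathcal E}]$.

Let $\delta_i=\pr[z_i=1\mid v,\Pi]$. By conditional independence, $\iota=\E\sum_i\KL(\delta_i\|\delta)$, where the divergences are between Bernoulli laws. The variational formula for relative entropy gives
\[
\delta_i\leq\KL(\delta_i\|\delta)+\ln(1+(\mathrm e-1)\delta)\leq\KL(\delta_i\|\delta)+2\delta.
\]
Given $v$ and $\Pi$, the event $\mathcal E$ is independent of the $z_i$ with $i\notin T(\Pi)$. Since $N\delta\leq1$,
\[
\E[|z|1_{\mathcal E}]\leq r\,\pr[\mathcal E]+\E\Big[1_{\mathcal E}\sum_{i\notin T(\Pi)}\delta_i\Big]\leq(r+2)\,\pr[\mathcal E]+\iota.
\]
The expected cost is thus at least $N\delta+(L-2r-4)\pr[\mathcal E]-2\iota$. As $N$ is large, $L\geq2r+4$. Now apply Lemma~\ref{lem:error} and use $rL=(\rho_r-1)N$ and $N\delta^2\leq\delta$.\qed
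\end{proof}

\paragraph{Many columns.}
Take $D$ independent columns as above. That is, $\V\in\F^{r\times D}$ is uniform, $\Z$ has independent entries of mean $\delta$, and player $i$ holds row $i$ of $\A=\U_0\V+\Z$. The players have public coins and communicate on a blackboard. We call a matrix $\hat\V$ a {\it local output} if, for every $j$, the coins and the transcript determine a set of at most $r$ players such that column $j$ of $\hat\V$ is a function of the coins, the transcript and the rows of these players.

\begin{lemma}\label{lem:sum}
If a protocol communicates $c$ bits and $\hat\V$ is a local output, then
\[
\E\norm{\A-\U_0\hat\V}_0\geq\rho_rN\delta D-O(\delta D+Nc).
\]
\end{lemma}
\begin{proof}
Fix a column $j$, the coins $\omega$, and all columns of $\V$ other than $j$. The noise outside column $j$ then acts as independent private randomness of the players. The inputs that lead to a given transcript form a product set, which gives (P1) for column $j$. Given the transcript and column $j$ of $\V$ and $\Z$, the rows are independent, and the law of row $i$ depends only on the transcript and $\A_{ij}$. With locality this gives (P2).

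Apply Lemma~\ref{lem:cost} and average over what was fixed. Column $j$ has expected cost at least $\rho_rN\delta-O(\delta+N\iota_j)$, where $\iota_j=I(\Z_{\cdot j};\Pi\mid\V,\omega)$. The columns of $\Z$ are independent given $\V$ and $\omega$, so $\sum_j\iota_j\leq I(\Z;\Pi\mid\V,\omega)\leq c$.\qed
\end{proof}

From now on $N=\Theta(1/\veps)$, with a constant so large that Lemma~\ref{lem:sum} gives
\begin{equation}\label{eqn:lower}
\E\norm{\A-\U_0\hat\V}_0\geq\left(\rho_r-\frac\veps8\right)N\delta D-O\left(\frac c\veps\right).
\end{equation}
We also put $\mu\equiv N\delta d=d/(100\rho_r)$.

\paragraph{From algorithms to protocols.}
The players simulate a streaming algorithm by feeding it their data in turn and writing its memory state on the blackboard. This takes $Nps$ bits. Fix the coins and the transcript. What a player outputs then depends only on that player's data, and the consistent inputs form a product set. If two players could each write the same position, some input would make both of them write it, which is forbidden. So {\it the coins and the transcript determine, for each output position, at most one player who can write it}.

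A failure probability of $1/3$ could wipe out a gain of $\veps$ in expectation, so the players check the result. Suppose that they have $h$ candidate solutions, each with a cost in $[0,N]$ on each of $d$ columns. They sample $t$ columns with fresh public coins, announce all input and output bits in these columns, and {\it select} the candidate that is cheapest on the sample. By Hoeffding's inequality and a union bound, the selected cost exceeds the least cost by $O(Nd\sqrt{\log(2h)/t})$ in expectation. This is at most $\veps\mu/8$ for some $t=O(\veps^{-4}\log(2h))$.

\paragraph{Proof of Theorem~\ref{thm:rank}(b).}
Take $D=d$. The last player appends $n-N$ zero rows, which do not change the optimum. So $OPT\leq\norm{\Z}_0$. Let $\V'$ be the right factor written by the algorithm. Choose $r$ players whose $u_i$ are the unit vectors, and let $\V^0$ consist of their rows. The candidates are $\V^0$ and the matrices $\Q\V'$ for all $\Q\in\F^{r\times r}$. The cost of a candidate $\hat\V$ is $\norm{\A-\U_0\hat\V}_0$. The selected candidate is a local output of a protocol with $c=Nps+O(\veps^{-5})$.

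Let $\mathcal G$ be the event that the algorithm succeeds, that $\norm{\Z}_0\leq2\mu$, and that $|u\V|\geq d/3$ for all $u\neq0$. As $d$ is large, $\pr[\mathcal G]\geq1/2$. We claim that on $\mathcal G$ some candidate has cost at most $(\rho_r-\veps)\norm{\Z}_0$.

On $\mathcal G$ the algorithm's solution costs at most $2\rho_r\mu=d/50$, and $\norm{\Z}_0\leq d/100$. So the vector by which it approximates row $i$ is within distance $d/25$ of $u_i\V$. Hence for every $u\in\F^r$ the row space of $\V'$ contains a vector $\psi(u)$ within distance $d/25$ of $u\V$, where $\psi(0)=0$. These $2^r$ vectors are distinct, so they form the whole row space, and row $i$ is approximated by $\psi(u_i)$. Any sum $\psi(u)+\psi(u')$ equals some $\psi(u'')$. Then $|(u+u'+u'')\V|\leq3d/25<d/3$, so $u''=u+u'$. Thus $\psi$ is linear, and $\psi(u)=u\Q\V'$ for some $\Q$. This proves the claim.

Let $F$ be the cost of $\V^0$. A column of $\V^0$ differs from that of $\V$ with probability at most $r\delta$, so $\E[F]\leq\mu+r\delta Ld=\rho_r\mu$. Both $F$ and $\norm{\Z}_0$ are sums of $d$ independent terms in $[0,N]$, so their standard deviations are at most $N\sqrt d$. The least cost of a candidate therefore has expectation at most
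\begin{align}
\E\big[1_{\mathcal G}(\rho_r-\veps)\norm{\Z}_0+(1-1_{\mathcal G})F\big]&\leq\left(\rho_r-\frac\veps2\right)\mu+(\rho_r+1)N\sqrt d\nonumber\\
&\leq\left(\rho_r-\frac{3\veps}8\right)\mu.\label{eqn:upper}
\end{align}
The selected candidate has expected cost at most $(\rho_r-\veps/4)\mu$. Comparing with (\ref{eqn:lower}) gives $Nps+O(\veps^{-5})=\Omega(\veps^2d)$. For $d\geq C_r/\veps^7$ this means that $ps=\Omega(\veps^3d)$.

The argument did not use the left factor. If the algorithm writes a matrix $\B$ of rank at most $r$ instead, let $\V'$ consist of the rows of $\B$ that belong to the $r$ chosen players. The argument for the claim, applied to the row space of $\B$, shows that on $\mathcal G$ row $i$ of $\B$ is $u_i\V'$. The rest is unchanged.\qed

\paragraph{Proof of Theorem~\ref{thm:means}(b).}
Take $r=1$ and $D=kd$, so that $\mu=d/200$. Cut $\V$ into $k$ blocks $v^1,\dots,v^k$ of length $d$. Each player cuts its row in the same way and feeds the blocks to the algorithm as $k$ points. We call the $N$ noisy copies of $v^a$ {\it group $a$}. Again $OPT\leq\norm{\Z}_0$.

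For each group the players select a single center for the whole group. The candidates are the $k$ output centers and the first player's point in the group. The same sampled coordinates serve all groups, so $c=Nps+O(k\veps^{-5}\log(2k))$. The concatenation $\hat\V$ of the selected centers is a local output. Let $m_a$ be the least cost of a candidate for group $a$, and let $F_a$ be the cost of the first player's point. As before, $\E[F_a]\leq2\mu$.

Let $\mathcal G$ be the event that the algorithm succeeds, that the $v^a$ are at pairwise distance at least $d/3$, and that every group has at most $2\mu$ noisy entries and $F_a\leq3\mu$. By Hoeffding's inequality and the assumption on $d$, $\pr[\mathcal G]\geq1/2$. Assume that $\mathcal G$ holds. Say that an output center is {\it near} group $a$ if it is within distance $d/10$ of $v^a$. No center is near two groups.

Call a group {\it bad} if one of its points is served by a center that is not near the group. A bad group contributes at least $d/10-2\mu\geq6\mu$ to the algorithm's cost. Call a group {\it crowded} if at least two centers are near it. There are $k$ centers and $k$ groups, so the crowded groups are at most as many as the groups with no near center, and the latter are bad. The total of $m_a\leq3\mu$ over all bad or crowded groups is therefore at most the algorithm's cost on the bad groups. Every other group is served by a single output center. Hence $\sum_am_a\leq\Phi(C,X)\leq(2-\veps)\norm{\Z}_0$ on $\mathcal G$.

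As in (\ref{eqn:upper}), with $F=\sum_aF_a$, we get $\E\sum_am_a\leq(2-3\veps/8)k\mu$. So $\hat\V$ has expected cost at most $(2-\veps/4)k\mu$, and (\ref{eqn:lower}) gives $c=\Omega(\veps^2kd)$. For $d\geq C_0\log(2k)/\veps^7$ this means that $ps=\Omega(\veps^3kd)$.\qed

\section{Analysis of the algorithms (Proof of parts (a) and (c))}\label{sec:upper}
We treat Theorems~\ref{thm:rank} and~\ref{thm:means} together. In both we seek $\V\in\F^{r\times d}$ minimising $\sum_x\min_{u\in\Lambda}\ham(x,u\V)$ for a set $\Lambda$ of {\it labels}. For the rank problem, $\Lambda=\F^r$ and we put $(\rho,M)=(\rho_r,2^r-1)$. For $k$-means, $r=k$, the labels are the unit vectors, and we put $(\rho,M)=(2,1)$.

Choose $\gamma\in[2M\veps,4M\veps]$ such that $1/\gamma$ is a multiple of $100$. This is possible because $\veps\leq\frac1{400M}$. Split the columns into $\gamma^{-3}$ intervals, possibly empty, of length at most $d'$, where
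\[
d'\equiv\lceil\gamma^3d\rceil\qquad\textrm{and}\qquad q\equiv\lceil10^4\gamma d'\rceil=O(\gamma^4d+1).
\]
Let $\eta$ be a small enough constant times $\veps/\rho$. Let $(S,w)$ be given by Theorem~\ref{thm:coreset} for $|\Lambda|$ centers, and let $OPT_S$ be the optimum of this weighted instance.

A {\it plan} describes one row of $\V$. It assigns to every interval $J$ a triple of rows of $S$. A triple is either {\it trivial}, with the same row three times, or {\it proper}, with three different rows of the stream. A proper triple is {\it active} from its first row to its last. We require that at most $800/\gamma$ intervals have an active triple at any row of the stream. The {\it target} of the plan is the vector that on each $J$ equals the majority of the triple for $J$. Let $D_J$ be the number of columns of $J$ in which this triple is not unanimous. The {\it penalty} of the plan is
\[
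\pen\equiv\sum_J\left(\frac{D_J}{100}+\frac{10D_J^2}{q}\right).
\]
The first term will pay for errors in the sketches, and the second for errors in {\tt Repair}.

A {\it scheme} consists of $r$ plans and a label $u_x\in\Lambda$ for each $x\in S$. In the rank problem only the first plan may have proper triples. A scheme is {\it simple} if each of its plans uses a single row throughout. Let $\T$ be the matrix of targets, and let $W_\ell$ be the total weight of the rows $x$ with $u_x[\ell]=1$. The {\it value} of the scheme is
\[
\Psi\equiv\sum_{x\in S}w_x\ham(x,u_x\T)+\sum_{\ell=1}^rW_\ell\,\pen_\ell.
\]
We show that a scheme of small value exists, that it can be found in one pass, and that it can be executed in small space. We begin with a single cluster.

\begin{lemma}\label{lem:patch}
Let $Y\subseteq S$ have total weight $w_Y>0$, let $c\in\{0,1\}^d$, and let $e=\frac1{w_Y}\sum_{x\in Y}w_x\ham(x,c)$. For every $\theta\geq0$ there is a plan whose target $t$ and penalty satisfy
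\[
\sum_{x\in Y}w_x\ham(x,t)+\theta\,\ham(t,c)+(w_Y+\theta)\,\pen\leq(2w_Y+\theta)e-\gamma w_Ye.
\]
\end{lemma}
\begin{proof}
Draw $x\in Y$ with probability $w_x/w_Y$, and let $f_j=\pr[x[j]\neq c[j]]$. Then $\sum_jf_j=e$.

\underline{Case 1}: $\sum_jf_j^2>\gamma e$. Let the plan consist of a single row $t$, drawn from the same distribution. Its penalty is $0$, and the left side has expectation $w_Y\sum_j2f_j(1-f_j)+\theta e$. This is at most the right side.

\underline{Case 2}: $\sum_jf_j^2\leq\gamma e$. By the triangle inequality it suffices to find a plan with $\ham(t,c)+\pen\leq(1-\gamma)e$. Lay out the rows of $Y$ along $[0,1]$ in stream order, giving $x$ length $w_x/w_Y$. Cut $[0,1]$ into $K=\frac1{100\gamma}$ equal {\it windows}. Each window defines a distribution on rows. Let $f_j^{(i)}$ be the analogue of $f_j$ for window $i$. These numbers average to $f_j$, and in particular $f_j^{(i)}\leq Kf_j$.

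Fix an interval $J$, and let $e_J=\sum_{j\in J}f_j$ and $\sigma_J=\sum_{j\in J}f_j^2$. Pick a random window $i$ and three independent rows from it. Given $i$, their majority differs from $c$ in column $j$ with probability at most $3(f_j^{(i)})^2\leq3Kf_jf_j^{(i)}$. So the expected number of such columns in $J$ is at most $3K\sigma_J$. Also $\E[D_J]\leq3e_J$. By Markov's inequality, with probability at least $1/2$ the majority has at most $12K\sigma_J$ errors in $J$ and $D_J\leq12e_J$.

Hence at least $K/2$ windows contain such a triple, and we call them {\it good} for $J$. If the triple repeats a row, we replace it by the trivial triple of that row, which has the same majority. Since $e_J^2\leq d'\sigma_J$, the triple contributes to $\ham(t,c)+\pen$ at most
\[
12K\sigma_J+0.12\,e_J+\frac{1440\,d'\sigma_J}{q}\leq0.12\,e_J+0.264\,\frac{\sigma_J}{\gamma}.
\]
Write the right side as $e_J-g_J$. Then $\sum_Jg_J\geq(0.88-0.264)e\geq e/2$. So the $2\gamma^{-2}$ intervals with the largest $g_J$, which are a $2\gamma$ fraction of all intervals, have $\sum g_J\geq\gamma e$.

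Assign these intervals one at a time, each to its least loaded good window, and use the triple from that window. No window receives more than $2\gamma^{-2}/(K/2)=400/\gamma$ intervals. At any row, the active triples come from at most two windows, because a window that lies inside a single row has no proper triple. For every other interval $J$, use the trivial triple of a row that has at most $e_J$ errors in $J$. This is a plan, and $\ham(t,c)+\pen\leq e-\gamma e$.\qed
\end{proof}

In the rank problem, an error in one row of $\V$ is paid for by all the clusters that use that row. We therefore have to choose a good basis. Let $\lambda_r\equiv\rho_r-1$. A direct calculation gives $1\leq\lambda_r\leq r$ and, for $r\geq2$,
\begin{equation}\label{eqn:lambda}
\lambda_r=\lambda_{r-1}+\frac12-\frac{2\lambda_{r-1}-1}{2(2^r-1)}\geq\lambda_{r-1}.
\end{equation}

\begin{lemma}[After Dan \etal~\cite{dan}]\label{lem:basis}
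Let $0\leq\beta\leq\frac12$. For each nonzero $u\in\F^r$ let $w_u,e_u\geq0$ and $\phi_u=w_ue_u$. Suppose that the vectors with $w_u>0$ span $\F^r$. Then they include a basis $b_1,\dots,b_r$ such that
\[
\sum_{\ell=1}^rW_\ell\,e_{b_\ell}-\beta\phi_{b_1}\leq\left(\lambda_r-\frac\beta{2^r-1}\right)\sum_{u\neq0}\phi_u,
\]
where $W_\ell$ is the total weight of the vectors whose expansion in this basis uses $b_\ell$.
\end{lemma}
\begin{proof}
Extend $w$ and $\phi$ additively to sets. Consider a chain of subspaces $\{0\}=H_0\subset\dots\subset H_r=\F^r$ whose layers $L_\ell=H_\ell\setminus H_{\ell-1}$ have positive weight. Choose each $b_\ell\in L_\ell$ independently with probability proportional to $w$. The vector $b_1$ is determined by the chain.

All vectors of $L_\ell$ use $b_\ell$, and no vector of an earlier layer does. Let $i>\ell$ and fix $b_1,\dots,b_{i-1}$. Let $f$ be a linear functional that on $H_{i-1}$ gives the coefficient of $b_\ell$. A vector $u\in L_i$ uses $b_\ell$ exactly when $f(u)\neq f(b_i)$. If $u$ is an independent copy of $b_i$, this has probability at most $1/2$. So in expectation at most half of the weight of $L_i$ uses $b_\ell$, and
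\[
\E\Big[\sum_\ell W_\ell\,e_{b_\ell}\Big]\leq F\equiv\sum_\ell\phi(L_\ell)\left(1+\frac{w(\F^r\setminus H_\ell)}{2w(L_\ell)}\right).
\]

It remains to find a chain for which $F-\beta\phi_{b_1}$ obeys the stated bound. We use induction on $r$. The cases $r=1$ and $\phi=0$ are immediate. Otherwise scale so that $\sum w_u=\sum\phi_u=1$, and let $M=2^r-1$. Take any $b$ with $w_b>0$ as $b_1$. Apply the induction hypothesis with $\beta=0$ to the quotient by $\{0,b\}$, summing $w$ and $\phi$ over cosets. This gives a chain with
\begin{align*}
F-\beta\phi_b&\leq\phi_b\left(1+\frac{1-w_b}{2w_b}-\beta\right)+\lambda_{r-1}(1-\phi_b)\\
&=\lambda_{r-1}+\frac{\phi_b}2\left(\frac1{w_b}-a\right),\qquad\textrm{where }a\equiv2\lambda_{r-1}-1+2\beta.
\end{align*}
Note that $0<a\leq2r-2<M$. By (\ref{eqn:lambda}) it suffices to find $b$ with $\phi_b(1/w_b-a)\leq1-a/M$. Any $b$ with $w_b\geq1/a$ will do. If there is no such $b$ and the inequality always fails, then convexity over the $M$ nonzero vectors gives
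\[
1=\sum_b\phi_b>\left(1-\frac aM\right)\sum_b\frac{w_b}{1-aw_b}\geq\left(1-\frac aM\right)\frac{1}{1-a/M}=1,
\]
which is a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:exists}
Some scheme has $\Psi\leq(\rho-\gamma/M)\,OPT_S$, and some simple scheme has $\Psi\leq\rho\,OPT_S$.
\end{lemma}
\begin{proof}
For $k$-means, apply Lemma~\ref{lem:patch} with $\theta=0$ to every nonempty optimal cluster. For the simple scheme, take from each cluster the row closest to its center.

For the rank problem, fix an optimal $\V^\star$ and optimal labels for $S$. Let $w_u$ be the weight of the cluster with label $u$, and let $e_u$ be its weighted mean distance to $u\V^\star$ (zero if it is empty). We may assume that the labels in use span $\F^r$. Otherwise we work in their span, which only improves the bound by (\ref{eqn:lambda}); if all labels are zero, they already give $\Psi=OPT_S$.

Take the basis of Lemma~\ref{lem:basis} with $\beta=\gamma$, rewrite the labels in this basis, and let $c_\ell=b_\ell\V^\star$. For $\ell\geq2$, let plan $\ell$ be a single row $t_\ell$ with $\ham(t_\ell,c_\ell)\leq e_{b_\ell}$. Take plan $1$, with target $t_1$, from Lemma~\ref{lem:patch}, where $Y$ is the cluster of $b_1$, $c=c_1$ and $\theta=W_1-w_{b_1}$. A row $x\notin Y$ pays at most its optimal cost plus $\sum_{\ell:u_x[\ell]=1}\ham(t_\ell,c_\ell)$. Therefore
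\begin{align*}
\Psi&\leq(OPT_S-\phi_{b_1})+\sum_{\ell\geq2}W_\ell\,e_{b_\ell}+(w_{b_1}+W_1)e_{b_1}-\gamma\phi_{b_1}\\
&=OPT_S+\sum_{\ell\geq1}W_\ell\,e_{b_\ell}-\gamma\phi_{b_1}\leq\left(\rho_r-\frac\gamma M\right)OPT_S.
\end{align*}
For the simple scheme, use $\beta=0$ and treat $\ell=1$ like the other indices.\qed
\end{proof}

\begin{lemma}\label{lem:find}
In the pass that computes $S$, and with $\poly(|\Lambda|\log(nd)/\veps)$ bits, one can find with probability at least $0.99$ a scheme whose value is within a factor $1+O(\eta)$ of the minimum. The same holds for simple schemes.
\end{lemma}
\begin{proof}
For every row in the pool of Theorem~\ref{thm:coreset}, keep the sketch of its restriction to each interval. The sketches use independent randomness. Choose their failure probability small enough for a union bound over all intervals and all $2^{|S|}$ sums of rows of $S$. We then know the weight of every such sum on every interval up to a factor $1\pm\eta$.

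Each $D_J$ is half the sum of the three pairwise distances in its triple on $J$. So we know every penalty up to a factor $1\pm3\eta$.

Every label uses at most one plan that has proper triples. So on an interval $J$, the vector $x+u_x\T$ is either a sum $y$ of rows of $S$, or has the form $y+\maj(x_1,x_2,x_3)$. Checking one coordinate at a time shows that
\[
|y+\maj(x_1,x_2,x_3)|=\tfrac12\big(|y+x_1|+|y+x_2|+|y+x_3|-|y+x_1+x_2+x_3|\big).
\]
The four vectors on the right agree with the one on the left wherever the triple is unanimous. So the left side is estimated with error at most $2\eta\,(|y+\maj(x_1,x_2,x_3)|+D_J)$. Summed over rows and intervals with the weights $w_x$, these errors are at most $200\eta\Psi$, because of the terms $D_J/100$ in the penalties.

Thus every value is estimated up to a factor $1\pm203\eta$. We go through all schemes, reusing space, and keep the one with the least estimate.\qed
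\end{proof}

\begin{lemma}\label{lem:execute}
Given a scheme, one can write in $p'\geq1$ passes a matrix $\V$ such that $\sum_{x\in S}w_x\ham(x,u_x\V)\leq\Psi$ with probability at least $0.9$. Apart from the description of the scheme and counters, this takes $O(\gamma^3d/p'+\gamma^{-1}\log(2d))$ bits for each plan that has proper triples.
\end{lemma}
\begin{proof}
An interval with a trivial triple is copied once, when its row arrives. For a proper triple $(x,y,z)$ we run {\tt Repair}. To form the buckets, cut the interval into at most $\lceil d'/q\rceil\leq1/\gamma$ runs of at most $q$ consecutive columns. Give each run an independent uniform shift modulo $q$, and put its $i$th column into the bucket numbered $i$ plus the shift, modulo $q$. All intervals can use the same shifts. Each bucket has at most $1/\gamma$ columns, and two columns share a bucket with probability at most $1/q$.

Each pass handles its own group of at most $\lceil q/p'\rceil$ buckets of every interval. An active triple needs one bit per bucket. While $y$ is being read on $J$, we also buffer its entries in these buckets until their parities are known. Only one interval is read at a time, and at most $800/\gamma$ triples are active. So a plan needs $O(\gamma^{-1}\lceil q/p'\rceil)$ bits in addition to the shifts, as claimed. Every position is written exactly once.

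On a unanimous column we write the majority. Suppose that $j$ is the only column of its bucket that is not unanimous. The parities then agree exactly when $x[j]=y[j]$. If they agree we write $y[j]$, and otherwise we write $z[j]$. In both cases this is the majority. So the expected number of columns of $J$ in which we miss the target is at most $D_J^2/q$.

By Markov's inequality, $\sum_\ell W_\ell\ham(\V_\ell,\T_\ell)\leq\sum_\ell W_\ell\,\pen_\ell$ with probability at least $0.9$, where $\V_\ell$ and $\T_\ell$ denote rows. The triangle inequality finishes the proof.\qed
\end{proof}

We can now prove part (c) of both theorems. The first pass finds $S$ and a scheme, and the next $p'$ passes write $\V$. By Theorem~\ref{thm:coreset} and Lemmas~\ref{lem:exists}--\ref{lem:execute}, with probability at least $0.88$ the cost of $\V$ on the whole input is at most
\[
(1+O(\eta))\left(\rho-\frac\gamma M\right)OPT\leq(1+O(\eta))(\rho-2\veps)\,OPT.
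\]
For $k$-means we take $p'=p-1$, and at most $k$ plans have proper triples.

For the rank problem we take $p'=p-2$, and only one plan has proper triples. While writing $\V$ we compute fresh sketches of its rows. In the last pass we sketch each input row $x$, estimate $|x+u\V|$ for all $u$, and write the best $u$ as the corresponding row of $\U$. With failure probability $\frac1{100n2^r}$ per estimate, this loses another factor $1+O(\eta)$ with probability at least $0.99$. By the choice of $\eta$, the ratio is at most $\rho-\veps$ for both problems.

For part (a) we use simple schemes, which have no proper triples and give ratio $(1+O(\eta))\rho\leq\rho+\veps$. The rows of $\V$ are now rows of $S$, so their fresh sketches can be prepared in the first pass. The second pass then writes both $\V$ and $\U$.\qed

\section{Constraints and the Boolean semiring (Proof of Theorem~\ref{thm:boolean})}
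We reduce from set disjointness. Alice and Bob hold subsets of an $m$-element set that share at most one element. Deciding whether they are disjoint, with any constant error below $1/2$, takes $\Omega(m)$ bits of communication~\cite{razborov}. Let $x$ be the indicator vector of the complement of Alice's set, followed by the bits $10$. Let $y$ be that of the complement of Bob's set, followed by $01$. Let $o$ be the all-ones vector of length $m+2$. The vectors $x,y,o$ are distinct and nonzero, and $x\vee y=o$ exactly when the sets are disjoint.

The players simulate the algorithm with $2ps$ bits. Its output is the sum over $\F$ of what Alice writes and what Bob writes. By exchanging $O(1)$ random parities, they can therefore test with small error whether an output row equals a vector known to one of them.

For (a), the points are $x$ and $y$, and the players accept if the two centers are $x$ and $y$. Suppose that the algorithm succeeds. If the sets are disjoint, then $OPT=0$ and the players accept. If they intersect, the centers $x,y$ are infeasible in either order, and the players reject.

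For (b), append $r-2$ zero coordinates to $x$, $y$ and $o$. The rows are $x$, $y$, and $\lfloor\alpha\rfloor+1$ copies each of $o$ and of the unit vectors of the new coordinates. Zero rows bring the total to $n$. The players accept if the rows of $\V$ are, in some order, $x$, $y$ and these unit vectors.

Changing at most one bit of $x$ makes $x\vee y=o$, so $OPT\leq1$. A successful solution costs at most $\alpha$, and so it reproduces at least one copy of each repeated row exactly. The unit vectors must then be rows of $\V$, and $o$ must be the OR of some of the other two rows $v,v'$. If the sets intersect, this rules out $\{v,v'\}=\{x,y\}$. If they are disjoint, the cost is zero, so $\{x,y,o\}=\{v,v',v\vee v'\}$ and hence $\{v,v'\}=\{x,y\}$.

In both parts we conclude that $2ps+O(1)=\Omega(m)=\Omega(d)$.\qed

\section{Conclusion and open problems}
With write-once output and a constant number of passes, polylogarithmic space reaches every constant ratio above $\rho_r$ for fixed rank $r$ over $\F$, and every constant ratio above $2$ for binary $k$-means. Every constant ratio below these values needs space linear in $d$. Close to the threshold, the coefficient of $d$ is proportional to the cube of the gain.

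For $k$-means our leading term is also tight in $k$. For rank $r$ the constants in our two bounds differ by a factor that grows with $r$, and the right dependence is open. It is also open what can be achieved in a single pass. Finally, the proofs of Section~\ref{sec:lower} need the write-once rule, since an algorithm that may overwrite can output the OR of many rows without storing any of them. We leave the following question.
\begin{quote}
{\it What is the best ratio achievable in polylogarithmic space if the write-only output may be overwritten?}
\end{quote}

\end{document}
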